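# Token Analysis of a Randomized Diffusion Algorithm: Conditioned Random Walks and Cutoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Shiraga's randomized diffusion algorithm balances $K$ tokens on $N$ vertices by correlating the moves of tokens that share a vertex. We ask what these correlations leave in the joint law of the individual tokens. We assume that each vertex ranks its tokens uniformly at random, and that $K$ is large enough for every edge to carry $\log^6K$ tokens per step at the average load.

On any connected regular graph with spectral gap $1-\lambda$, and from any initial placement, nothing is left except the loads after $O((\log N+\log\log K)/(1-\lambda))$ steps. The positions of all $K$ tokens are then close in total variation to those of independent random walks conditioned to end with the same loads. This holds even if the traffic on every edge is known, and it extends to symmetric round matrices. For a balanced start with $N\ge3$, on vertex-transitive graphs or when $K\gg N^2$, we also determine the asymptotic distance to a uniform placement at every time. It has a cutoff with the same Gaussian profile as independent walks.

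## 1 Introduction

This paper studies where individual tokens go during load balancing. Let $G=(V,E)$ be a connected graph with $N\ge2$ vertices, carrying tokens $[K]=\{1,\dots,K\}$. The *placement* $a_t:[K]\to V$ gives their positions at time $t$, and $X_t(v)=|a_t^{-1}(v)|$ is the *load* of $v$. In a diffusion algorithm, all vertices simultaneously pass tokens to their neighbors. Such algorithms are usually judged by the discrepancy $\max_vX_t(v)-\min_vX_t(v)$. Our subject is the law of $a_t$.

### 1.1 Previous works

**Loads:** Rabani, Sinclair and Wanka [15] bounded the discrepancy of rounded diffusion by comparing it with a Markov chain. Deterministic stateless algorithms cannot beat $\Omega(d)$ on all $d$-regular graphs [5]. Shiraga [18] gave a randomized stateless algorithm with discrepancy $O(\sqrt{d\log N})$. This bound does not grow with $K$, whereas the loads of independent walks fluctuate by about $\sqrt{K/N}$.

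**Tokens:** Sauerwald and Sun [16] showed that token positions are negatively correlated in matching-based balancing. This yields concentration of the loads, but it does not identify the joint law. We know of no earlier description of that law for a diffusion algorithm on general graphs.

### 1.2 Related works

**Urn models:** Exchanging prescribed numbers of random tokens between two vertices is the Bernoulli–Laplace model. Its cutoff with many exchanges per step was proved in [2, 8]. Goenka, Hermon and Schmid [9] proved cutoff for any fixed number of urns, with one ball drawn from each urn per step. Goenka and Prodromidis [10] found the profile of the balanced version. Shen [17] found the profile for a growing number of urns on the complete graph, with one exchange per step. In our setting the graph may grow and be sparse, a constant fraction of all tokens moves at once, and the urn sizes are random.

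**Card shuffling:** The interchange process is related to random walks by the spectral gap theorem of [6] and the mixing bounds of [3, 11]. The optimal order of mixing for the Thorp shuffle was obtained in [13], and a companion paper [14] passes from partial to full permutations.

### 1.3 This work

**Motivation:** Shiraga presents his algorithm as a relative of multiple random walks. Its tokens are strongly dependent, since the number crossing an edge is fixed up to an additive 2. Thus every edge imposes a constraint at every step. How many of these constraints remain visible in the final positions, and do they delay the mixing of the tokens?

**Results:** Under the load assumption below, only the final loads remain visible after a time that is almost independent of $K$. Under the further assumptions of Theorem 1.3, there is no delay, even inside the cutoff window.

#### 1.3.1 Result on regular graphs

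**Definition of the algorithm:** Let $P$ be a round (transition) matrix on $V$. Each vertex $v$ partitions $[0,1)$ into intervals of lengths $P_{vu}$, $u\in V$. In each step, a vertex holding $x$ tokens ranks them $0,\dots,x-1$. The token of rank $j$ draws a uniform number from $[j/x,(j+1)/x)$ and moves to the vertex whose interval contains it.

This is Algorithm 2 of [18], where the ranking is left unspecified. We take a fresh uniform ranking at each vertex and step. Algorithm 1 of [18] is the case of the lazy random walk on a regular graph.

**Notations:** The *flow* $F_t(v,u)$ is the number of tokens going from $v$ to $u$ in step $t$, including $u=v$. Put $\mathcal F=(F_0,\dots,F_{T-1})$. Let $\Omega_y$ be the set of placements with load vector $y$, and $\mathrm{Unif}_y$ the uniform law on it. Let $\mathrm{RW}_y$ be the law at time $T$ of independent $P$-walks started from $a_0$ and conditioned to have loads $y$:
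$$\mathrm{RW}_y(a)\ \propto\ \prod_{i\in[K]}P^T_{a_0(i),a(i)}\qquad(a\in\Omega_y).$$
Order the eigenvalues of $P$ as $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_N|$, and put $\lambda=|\lambda_2|$. The letters $c,C,C_1,K_0$ denote positive absolute constants.

**Theorem 1.1 (Result on regular graphs).** *Let $G$ be connected and $d$-regular, and let $K\ge\max\{K_0,\,2dN\log^6K\}$. For any $a_0$ and any $T\ge C(\log N+\log\log K)/(1-\lambda)$, Algorithm 1 satisfies*
$$\mathbf E\,\bigl\|\mathrm{Law}(a_T\mid\mathcal F)-\mathrm{RW}_{X_T}\bigr\|_{\rm TV}\le\frac1{N\log K}.$$

The theorem can apply long before the tokens forget their starting points. On an expander with about $2^N$ evenly placed tokens, it applies after $O(\log N)$ steps, while forgetting takes $\Theta(N)$ steps.

#### 1.3.2 Results for symmetric round matrices

From now on $P$ is symmetric with $\lambda<1$. Put $\gamma=1-\lambda^2$, and let $p$ be the least positive entry of $P$. Our load assumption is
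$$K\ge K_0\quad\text{and}\quad Kp/N\ge\log^6K.\tag{H}$$

**Theorem 1.2 (Conditioned random walks).** *Assume (H) and put $L=(N/p)\log K$. For any $a_0$ and any $T\ge C\log L/\gamma$,*
$$\mathbf E\,\bigl\|\mathrm{Law}(a_T\mid\mathcal F)-\mathrm{RW}_{X_T}\bigr\|_{\rm TV}\le 1/L.$$

Theorem 1.1 follows by taking $p=1/(2d)$. The lazy Metropolis chain covers arbitrary connected graphs, with $p=1/(2d_{\max})$.

Call $P$ *transitive* if the permutations of $V$ preserving $P$ act transitively. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.3 (Cutoff profile).** *Consider instances with $K\to\infty$ that satisfy (H) and $\lambda\ge1/4$, and that start with exactly $K/N$ tokens at each vertex. Suppose that $P$ is transitive or that $K/N^2\to\infty$. Put $s_T=K\sum_{i\ge2}\lambda_i^{2T}$. Uniformly in $T$, each of the following equals $2\Phi(\sqrt{s_T}/2)-1+o(1)$:*

1. $\mathbf E\|\mathrm{Law}(a_T\mid\mathcal F)-\mathrm{Unif}_{X_T}\|_{\rm TV}$;
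2. $\mathbf E\|\mathrm{Law}(a_T\mid X_T)-\mathrm{Unif}_{X_T}\|_{\rm TV}$;
3. *the total variation distance at time $T$ between $K$ independent walks started from $a_0$ and the uniform law on $V^K$.*

The condition $\lambda\ge1/4$ holds for every lazy $P$ with $N\ge3$, since $\operatorname{tr}P\ge N/2$. For example, on the $d$-dimensional hypercube the cutoff time is $\log(Kd)/(2\log\frac d{d-1})$.

We do not know whether the term $\log\log K$ in Theorem 1.1 is necessary. We do not determine the profile for nontransitive $P$ with $K=O(N^2)$.

#### 1.3.3 Idea of the proof and technical contribution

Given the flows, the algorithm and independent walks have the same law. It therefore suffices to show that the final placement forgets everything about the flows except the final loads. We expose trajectories one at a time, as in [12] and the $\chi^2$ method of [7]. This works until few tokens remain.

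For the last tokens we use the idea of [14] that large marginals control the Fourier components of a full permutation. There, two independent copies of the permutation are composed. That would double our time and lose Theorem 1.3. We instead prove that one synchronous step contracts a Fourier component exponentially in its level, uniformly in the degrees and loads (Lemma 4.1). Then $\lceil1/\gamma\rceil$ steps suffice for the last tokens.

## 2 Flows and shuffles

Throughout, $K$ is sufficiently large, and
$$\ell=\log K,\qquad k=\lceil\ell^{9/4}\rceil,\qquad\eta=\ell^{-5/4}.$$
A quantity is *negligible* if it is at most $\exp(-c\ell^{5/4})$. This property survives multiplication by a fixed power of $K$. Densities and norms on $\Omega_y$ refer to $\mathrm{Unif}_y$. The standard facts (A1)–(A6) are stated in the appendix.

We have $\gamma\ge(p/N)^2$, and so $\gamma\ge K^{-2}$ under (H). Indeed, $P^2$ is irreducible and its positive entries are at least $p^2$. A unit vector with sum zero has two entries differing by at least $N^{-1/2}$. Cauchy–Schwarz along a path between them bounds the Dirichlet form of $P^2$ from below by $p^2/N^2$.

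The *$\mathcal F$-shuffle* is the uniform law on all tuples of trajectories with start $a_0$ and flows $\mathcal F$. Equivalently, in each step each vertex splits its tokens uniformly into groups of the prescribed sizes. A step maps the uniform law to the uniform law, so the distance to uniform never increases. For $R\subseteq[K]$, write $F_t^R$, $X_t^R$ and $\mathcal F^R$ for the flows and loads of the tokens in $R$.

**Observation 2.1 (Key properties).**

*(a) In the algorithm, $|F_t(v,u)-X_t(v)P_{vu}|\le2$, and each single token performs a $P$-walk.*

*(b) Given $\mathcal F$, both the algorithm and independent walks are the $\mathcal F$-shuffle.*

*(c) Given also the trajectories outside $R$, the tokens in $R$ perform the $\mathcal F^R$-shuffle.*

*Proof.* An interval cuts at most two of the strata $[j/x,(j+1)/x)$. A token with uniform rank draws a uniform number from $[0,1)$. This proves (a). In both processes, the probability of a tuple of trajectories depends only on its flows. This proves (b) and (c). ∎

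For a flow $F$ with row sums $x$ and column sums $y$, let $1=\sigma_1(F)\ge\sigma_2(F)\ge\cdots$ be the singular values of
$$A(F)=\bigl(F(v,u)/\sqrt{x_vy_u}\bigr)_{v,u},$$
where $0/0=0$. A flow of $r$ tokens is *$\delta$-regular* if $|F(v,u)-rP_{vu}/N|\le\delta rP_{vu}/N$ for all $v,u$. Put
$$\beta_t(\delta)=\sum_{i\ge2}\bigl(\lambda_i^2+2\delta(1-\lambda_i^2)\bigr)^t.$$
For a uniformly chosen token $i$ in the $\mathcal F$-shuffle, let $\chi_t^2(\mathcal F)$ be the $\chi^2$-divergence of the law of $(a_0(i),a_t(i))$ from the product of its marginals.

**Lemma 2.2 (One token).** *We have $\chi_t^2(\mathcal F)\le\sum_{i\ge2}\prod_{s<t}\sigma_i(F_s)^2$. A $\delta$-regular flow with $\delta<1/2$ satisfies $\sigma_i(F)^2\le\lambda_i^2+2\delta(1-\lambda_i^2)$. In particular, $\chi_t^2\le\beta_t(\delta)$ if all flows are $\delta$-regular.*

*Proof.* The squared Frobenius norm of $A(F_0)\cdots A(F_{t-1})$ is $1+\chi_t^2$, so the first claim follows from (A2). The numbers $1-\sigma_i(F)^2$ are the min–max values of the quotient
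$$f\mapsto\frac{\min_g\sum_{v,u}F(v,u)(f_v-g_u)^2}{\sum_vx_vf_v^2}.$$
This is at least $(1-\delta)/(1+\delta)\ge1-2\delta$ times the same quotient for $P$. ∎

**Lemma 2.3 (Regularity).** *Assume (H). Each of the following holds except with negligible probability.*

*(a) If every entry of $X_0P^t$ is within $1$ of $K/N$, the flow $F_t$ of the algorithm is $\eta$-regular.*

*(b) If $F_t$ is $\delta$-regular with $\delta\le1/2$, and $R$ is an independent uniform set of $r\ge K/(2k)$ tokens, then $F_t^R$ is $(\delta+\eta)$-regular.*

*Proof.* For a vector $z\ge0$, the AM–GM inequality over the ranks at each vertex gives
$$\mathbf E\Bigl[\prod_uz_u^{X_{t+1}(u)}\Bigm|X_t\Bigr]\le\prod_v(Pz)_v^{X_t(v)}.$$
By iteration, the moment generating function of $X_t(u)$ is at most that for independent walks. Now (a) follows from (A1) and Observation 2.1(a).

In (b), each entry with $P_{vu}>0$ is hypergeometric with mean at least $\ell^6/(4k)$. Apply (A1), using $\eta^2\ell^6/k\ge c\ell^{5/4}$. ∎

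**Exposure of the tokens:** Order the tokens uniformly at random, independently of the process, and reveal their trajectories until $n$ tokens remain. *Stage $r$*, for $r=K,\dots,n+1$, begins with a set $R_r$ of $r$ unrevealed tokens. If token $i$ is revealed at this stage, put $\omega_r=(i,a_T(i))$. The *record* is $\omega=(\omega_K,\dots,\omega_{n+1})$.

Let $q_r$ be the law of $\omega_r$ given $\mathcal F$ and the trajectories already revealed. Define
$$\pi_r(i,u)=\frac1r\cdot\frac{X_T^{R_r}(u)}r\qquad(i\in R_r).$$
The kernels $\pi_r$ generate the law $\pi$ of the record of a uniform placement. By Observation 2.1(c),
$$\chi^2(q_r\|\pi_r)=\chi_T^2(\mathcal F^{R_r}).\tag{1}$$

**Lemma 2.4 (Comparison of records).** *Let $\tau_r$ be kernels determined by $X_T$ and the earlier record, and let $\tau$ be the law they generate. Let $E_r$ be events determined by $\mathcal F^{R_r}$. Given $\mathcal F$, there is a law $\nu$ such that*
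$$\|\mathrm{Law}(\omega\mid\mathcal F)-\nu\|_{\rm TV}\le\Pr[\text{some }E_r\text{ fails}\mid\mathcal F],$$
$$\|\nu-\tau\|_{\rm TV}^2\le\sum_r\mathbf E\bigl[\mathbf 1_{E_r}\chi^2(q_r\|\tau_r)\mid\mathcal F\bigr].$$
*If $\chi^2(q_r\|\tau_r)\le\beta$ on $E_r$ for every $r$, then also $1+\chi^2(\nu\|\tau)\le e^{K\beta}$.*

*Proof.* Follow the true exposure until some $E_r$ first fails, and use the kernels $\tau_r$ from that stage on. This defines $\nu$ and proves the first bound.

Under $\nu$, the law of $\omega_r$ given the earlier record is a mixture of $\tau_r$ and of kernels $q_r$ for which $E_r$ holds. The second bound follows from convexity, the chain rule for relative entropy, $\mathrm{KL}\le\chi^2$ and Pinsker's inequality. For the last bound, integrate $(d\nu/d\tau)^2$ one stage at a time, starting with the last. Each stage contributes a factor of at most $1+\beta$. ∎

## 3 Proof of Theorem 1.2

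### 3.1 Framework of the proof

For $S\subseteq[K]$, let $\Pi_S$ average a function of the placement over all permutations of the tokens in $S$. The next lemma is proved in Section 4.

**Lemma 3.1 (Regular flows).** *Assume (H). Fix $\delta$-regular flows $F_0,\dots,F_{T-1}$ with $\delta\le1/10$, and let $\mu$ be the density of $a_T$ in their shuffle.*

*(i) If $T\ge C_1\ell/\gamma$, then $\|\mu-1\|_1\le1/K$.*

*(ii) Put $h=\lceil1/\gamma\rceil$. If $h\le T\le K^3$ and $S$ is a uniform set of $\lfloor K/k\rfloor$ tokens, then*
$$\mathbf E_S\|\mu-\Pi_S\mu\|_1\le C\ell^{-1/2}\exp\bigl(K\beta_{T-h}(\delta+\eta)\bigr).$$

In the rest of this section, put
$$n=\lceil L^{40}\rceil,\qquad M=L^4,\qquad t_0=\lceil100\log L/\gamma\rceil.$$
Note that $\ell\le L\le K/\ell^5$ and $\lambda^{t_0}\le L^{-50}$.

Call $\mathcal F$ *$M$-tame* if its flows vanish wherever $P$ does and
$$|F_t(v,u)-X_t(v)P_{vu}|\le M\sqrt{X_t(v)}\qquad\text{for all }t,v,u.$$

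**Lemma 3.2 (Tame flows are forgotten).** *Let $K>n$ and $C\log L/\gamma\le T\le L^4$. There is a law $\Theta_y$, depending only on $a_0,P,T,y$, such that the final placement of every $M$-tame shuffle with final loads $y$ is within $L^{-2}$ of $\Theta_y$ in total variation.*

*Proof of Theorem 1.2.* If $\gamma T\ge8\ell$, then $|NP^T_{vu}-1|\le K^{-3}$, and hence
$$\|\mathrm{RW}_y-\mathrm{Unif}_y\|_{\rm TV}\le1/K\qquad\text{for all }y.\tag{2}$$
By (2) and monotonicity of the distance to uniform, a bound at time $\lceil C\ell/\gamma\rceil$ extends to all later times with a loss of $2/K$. This time is at most $L^4$. It therefore suffices to prove the bound $1/(2L)$ for $T\le L^4$.

**Case 1. $K\le n$:** By Lemma 2.3(a), all flows from time $t_0$ on are $\eta$-regular, except with negligible probability. Since $\ell\le41\log L$, for large $C$ we may apply Lemma 3.1(i) from time $t_0$, and also (2). The expected distance is at most $3/K$.

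**Case 2. $K>n$:** The flows of the algorithm are always $M$-tame. Fix a possible history $\mathcal F$, with final loads $y$. We show that independent walks conditioned on $y$ also have tame flows.

By (A3) and Observation 2.1(a), independent walks reproduce a given row of a given flow of $\mathcal F$ with probability at least $(K+1)^{-N}e^{-4N/p}\ge e^{-6L}$. There are $TN\le L^5$ rows, so they end with loads $y$ with probability at least $e^{-6L^6}$.

By (A1), their flows fail to be $M$-tame with probability at most $2TN^2e^{-2L^8}$. Conditioned on $y$, this probability is still at most $L^{-2}$. Observation 2.1(b) and Lemma 3.2 now give
$$\|\mathrm{RW}_y-\Theta_y\|_{\rm TV}\le2L^{-2},\qquad\|\mathrm{Law}(a_T\mid\mathcal F)-\Theta_y\|_{\rm TV}\le L^{-2}.$$
The triangle inequality finishes the proof. ∎

### 3.2 Proof of Lemma 3.2

Expose all but $n$ tokens. For $n\le r\le K$, let $E_r$ be the event that $\mathcal F^{R_r}$ is $2M$-tame.

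Given $X_t^{R_r}(v)=x$, the variable $F_t^{R_r}(v,u)$ is hypergeometric with $x$ draws. Its mean is within $M\sqrt x$ of $xP_{vu}$. By (A1), some $E_r$ fails with probability at most $2KTN^2e^{-2M^2}$. This is less than $L^{-4}$ because $K\le e^L$.

Fix $r\ge n$, assume $E_r$, and put $x_t=X_t^{R_r}/r$. Summing the one-step errors gives
$$\sum_u|x_t(u)-(x_0P^t)(u)|\le2TN^2M/\sqrt r\le2L^{-10}.$$
For $t\ge t_0$ we thus have $|x_t(u)-1/N|\le3L^{-10}$. Together with tameness and $p/N\ge1/L$, this makes $F_t^{R_r}$ $\frac1{10}$-regular. By Lemma 2.2, for every $t\le T$,
$$\chi_t(\mathcal F^{R_r})\le\sqrt N\,e^{-\gamma(t-t_0)/4}.\tag{3}$$

Let $Q_t(v,u)=F_t^{R_r}(v,u)/X_t^{R_r}(v)$, using the row of $P$ at empty vertices. Let $e_v$ be the unit row vector at $v$. Since $x_T=x_0Q_0\cdots Q_{T-1}$,
$$r\,q_r(i,\cdot)=x_T+(e_{a_0(i)}-x_0)Q_0\cdots Q_{T-1}.$$
Define the comparison kernel by
$$r\,\tau_r(i,\cdot)=x_T+(e_{a_0(i)}-x_0)P^T$$
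if $\min_ux_T(u)\ge1/(2N)$, and by $\tau_r=\pi_r$ otherwise. In the first case all entries of the right side are at least $1/(4N)$. These kernels depend on the flows only through $y$. Let $\Theta_y$ be the law obtained by running them and then placing the last $n$ tokens uniformly in the remaining places.

We now compare $q_r$ and $\tau_r$ on $E_r$. Put $z_{v,t}=(e_v-x_0)Q_0\cdots Q_{t-1}$. Telescoping gives
$$D_v:=(e_v-x_0)(Q_0\cdots Q_{T-1}-P^T)=\sum_{t<T}z_{v,t}(Q_t-P)P^{T-t-1}.$$
Write $|\cdot|$ for the Euclidean norm. For each vertex $w$, the definition of $\chi_t^2$ and tameness give
$$\sum_vx_0(v)z_{v,t}(w)^2\le x_t(w)\chi_t^2,\qquad\sqrt{x_t(w)}\,\bigl|(Q_t-P)(w,\cdot)\bigr|\le2M\sqrt{N/r}.$$
The rows of $Q_t-P$ have sum zero, so each factor $P$ contracts them by $\lambda\le e^{-\gamma/2}$. The triangle inequality over $t$ and $w$, together with (3), yields
$$\Bigl(\sum_vx_0(v)|D_v|^2\Bigr)^{1/2}\le\frac{2TN^2M}{\sqrt r}\,e^{-\gamma(T-t_0-1)/4}\le\frac{L^{-5}}{\sqrt r}$$
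when $C$ is large. Hence $\chi^2(q_r\|\tau_r)\le4NL^{-10}/r$ on $E_r$. These bounds sum to at most $4L^{-8}$. By Lemma 2.4, the law of the record is within $3L^{-4}$ of $\tau$.

Finally, on $E_n$ the last $n$ tokens have $\frac1{10}$-regular flows from time $t_0$ on. Assumption (H) holds with $n$ in place of $K$, and $T-t_0\ge C_1\log n/\gamma$. By Lemma 3.1(i), their conditional placement is within $1/n$ of uniform. The total error is less than $L^{-2}$. ∎

## 4 General upper bound on the contraction of one step

The irreducible representation of $\mathrm{Sym}(S)$ indexed by a partition with first row $|S|-j$ is said to have *level* $j$. Relabelling the tokens splits each function on placements into orthogonal parts $f=\sum_jf_j$, where $f_j$ has level $j$. Let $G_F$ be the operator by which one step with flow $F$ acts on densities. It commutes with relabelling, so it preserves levels.

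**Lemma 4.1 (Contraction by level).** *For every flow $F$ of $K$ tokens and every $j\ge1$,*
$$\|G_Ff_j\|_2^2\le\exp\Bigl(-c\bigl(1-\sigma_2(F)^2\bigr)\max\{1,j/\ell\}\Bigr)\|f_j\|_2^2.$$

The proof compares a product of projections with a sum of projections, in the spirit of the detectability lemma [1].

### 4.1 Proof of Lemma 4.1

Assume $\sigma_2(F)<1$, since otherwise there is nothing to prove. Take $K$ *slots*, of which $F(v,u)$ lie in row $v$ and column $u$. Consider functions of a bijection from tokens to slots. This is the regular representation, so its level-$j$ subspace $\mathcal H$ is the same for permutations of tokens and of slots. All operators below act on $\mathcal H$ through permutations of slots.

Functions of the old placement are those invariant under permutations within rows. The operator $G_F$ averages them over permutations within columns. It suffices to bound $\langle f,g\rangle^2$ for unit vectors $f,g\in\mathcal H$, with $f$ row-invariant and $g$ column-invariant.

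Let $W_1$ and $W_2$ be the stochastic matrices that move a slot to a uniform slot of its row and column, respectively. Put $W=(W_1+W_2)/2$. With $(xy)$ denoting a transposition, put $\nabla_{xy}=I-(xy)$, $\nabla_{xx}=0$ and $\Delta_W=\sum_{x<y}W(x,y)\nabla_{xy}$.

**Step 1. Disjoint triples.** Give each triple of slots $e=(x,y,z)$, with repetitions allowed, the weight $w_e=W_1(x,y)W_2(y,z)/3$. The triples containing a given slot have total weight at most 1. Let $I-h_e$ be the average over all permutations of $\{x,y,z\}$. The projection $h_e$ dominates both $\nabla_{xy}/2$ and $\nabla_{yz}/2$, so
$$H:=\sum_ew_eh_e\succeq\Delta_W/3.\tag{4}$$

Choose a family $\mathcal M$ of pairwise disjoint triples with probability proportional to $\prod_{e\in\mathcal M}w_e$. For $0\le\theta\le1/2$, put $B_{\mathcal M}=\prod_{e\in\mathcal M}(I-\theta h_e)$. Let $\alpha(\theta)$ be the largest eigenvalue of $\mathbf EB_{\mathcal M}$.

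Put $J_e=(I-\nabla_{xy}/2)(I-\nabla_{yz}/2)$. For three distinct slots, $J_e$ has norms $1$, $1/2$ and $0$ in the trivial, standard and sign representations of $\mathrm{Sym}(3)$. Otherwise $J_e=I-h_e$. In both cases $J_e^*J_e\preceq I-h_e/2$.

The transposition $(xy)$ fixes $f$, the transposition $(yz)$ fixes $g$, and operators on disjoint triples commute. Thus $\langle f,g\rangle=\langle f,\prod_{e\in\mathcal M}J_e\,g\rangle$ for every $\mathcal M$. Applying Cauchy–Schwarz and averaging gives
$$\langle f,g\rangle^2\le\alpha(1/2).\tag{5}$$

**Step 2. A differential inequality.** Let $\psi$ be a unit top eigenvector of $\mathbf EB_{\mathcal M}$. Write $[A]=\langle\psi,A\psi\rangle$ and
$$D=\mathbf E\sum_{e\in\mathcal M}[h_eB_{\mathcal M}].$$
The function $\alpha$ is positive and Lipschitz. Wherever it is differentiable, $-\alpha'=D/(1-\theta)\ge D$.

Fix a triple $e$. Split $\mathcal M=\mathcal M_0\cup\mathcal M_1$, where $\mathcal M_1$ consists of the at most three triples meeting $e$. The operator $Z=B_{\mathcal M_0}^{1/2}$ commutes with $h_e$ and with $h_{e'}$ for $e'\in\mathcal M_1$. Also $Z^2\preceq8B_{\mathcal M}$. Telescoping $I-B_{\mathcal M_1}$ gives, for any unit vector $\xi$,
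$$|\langle\xi,h_eB_{\mathcal M}\psi\rangle|\le\|Z\xi\|\Bigl(\|h_eZ\psi\|+\tfrac12\sum_{e'\in\mathcal M_1}\|h_{e'}Z\psi\|\Bigr).$$
Average over $\mathcal M$, apply Cauchy–Schwarz with $\mathbf E\|Z\xi\|^2\le8\alpha$, and maximize over $\xi$. We obtain
$$\alpha^2[h_e]\le16\alpha\,\mathbf E\Bigl([h_eB_{\mathcal M_0}]+8\sum_{e'\in\mathcal M_1}[h_{e'}B_{\mathcal M}]\Bigr).\tag{6}$$

The possible families $\mathcal M_1$ have total weight at most $2^3$. Hence, for every family $\mathcal N$ disjoint from $e$,
$$w_e\Pr[\mathcal M_0=\mathcal N]\le8\Pr[\mathcal M=\mathcal N\cup\{e\}].$$
Moreover $[h_eB_{\mathcal N}]\le2[h_eB_{\mathcal N\cup\{e\}}]$.

Multiply (6) by $w_e$ and sum over $e$. The first term inside the expectation contributes at most $16D$. The second contributes at most $24D$, because the triples meeting a given $e'$ have total weight at most 3. Thus $\alpha[H]\le640D$. Integrating from $\alpha(0)=1$ and using (4),
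$$\alpha(1/2)\le\exp\bigl(-\lambda_{\min}(\Delta_W|_{\mathcal H})/3840\bigr).\tag{7}$$

**Step 3. The least eigenvalue.** The matrices $W_1,W_2$ are orthogonal projections. Their product has norm $\sigma_2(F)$ on vectors with sum zero. So $W$ is positive semidefinite, with spectral gap $\kappa\ge(1-\sigma_2)/2\ge(1-\sigma_2^2)/4$. By (A5), $\Delta_W\succeq\kappa$ on $\mathcal H$.

For the dependence on $j$ we use the doubling argument of Alon and Kozma [3]. For each slot $x$, the octopus inequality (A5) gives
$$\sum_{y<z}W(x,y)W(x,z)\nabla_{yz}\preceq\sum_yW(x,y)\nabla_{xy}.$$
Here the pairs avoiding $x$ use a fraction $1-W(x,x)$ of the right side, and the pairs containing $x$ use the rest. Summing over $x$ gives $\Delta_{W^2}\preceq2\Delta_W$, and the same holds for all powers of $W$.

Let $m$ be the least power of two with $m\ge\log(2K)/\kappa$. All entries of $W^m$ are at least $1/(2K)$. By (A4), on $\mathcal H$,
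$$\Delta_W\succeq\frac1{2mK}\sum_{x<y}\nabla_{xy}\succeq\frac j{4m}\ge\frac{\kappa j}{8\log(2K)}.$$
Insert both lower bounds into (7) and use (5). ∎

### 4.2 Proof of Lemma 3.1

Let $S_1,\dots,S_k$ be disjoint sets of tokens, and put $\bar\Pi=\frac1k\sum_i\Pi_{S_i}$.

**Lemma 4.2 (Marginals control levels).** *On level $j$ we have $I-\bar\Pi\preceq j/k$. If $f\ge0$ and $B=\frac1k\sum_i\|\Pi_{S_i}f\|_2^2$, then*
$$\sum_{j\le k/2}\|f_j\|_2^2\le2B,\qquad\|f_j\|_2^2\le kK^{4j/k}B\quad\text{for every }j.$$

*Proof.* By (A4), level $j$ is spanned by vectors that are each fixed by the pointwise stabilizer of some $j$ tokens. So in every irreducible constituent for $\prod_i\mathrm{Sym}(S_i)$, the levels of the $k$ factors sum to at most $j$. At most $j$ factors are nontrivial, which proves the first claim. The second follows from $B=\sum_j\langle f_j,\bar\Pi f_j\rangle$.

Some factor has level at most $b=\lfloor j/k\rfloor$. Let $Y_i$ project onto the levels at most $b$ for $\mathrm{Sym}(S_i)$. Then $\|f_j\|_2^2\le\sum_i\|Y_if\|_2^2$. The character formula for $Y_i$ and (A4) give, pointwise,
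$$|Y_if|\le\sum_{\rho:\ \mathrm{level}\le b}(\dim\rho)^2\,\Pi_{S_i}f\le K^{2b}\,\Pi_{S_i}f.\qquad∎$$

*Proof of Lemma 3.1.* Let $\mu'$ be the density at a time $T'\le K^3$, and put $\beta=\beta_{T'}(\delta+\eta)$. Expose all but $\lfloor K/k\rfloor$ tokens up to time $T'$. Apply Lemma 2.4 with $\tau_r=\pi_r$, where $E_r$ says that all flows of $R_r$ are $(\delta+\eta)$-regular. Its hypotheses are supplied by (1), Lemma 2.2 and Lemma 2.3(b).

Under the resulting law $\nu$, the unrevealed set $S$ is still uniform. Condition on $S$, forget the order, and place $S$ uniformly. This gives a $\mathrm{Sym}(S)$-invariant density $\nu_S$ such that $\mathbf E_S\|\nu_S-\Pi_S\mu'\|_1$ is negligible and $\mathbf E_S\|\nu_S\|_2^2\le e^{K\beta}$.

Choose disjoint sets $S_1,\dots,S_k$ of size $\lfloor K/k\rfloor$ uniformly, and put
$$f=\mu'\cdot\mathbf 1\{\Pi_{S_i}\mu'\le2\nu_{S_i}\text{ for all }i\}.$$
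The set where the $i$th condition fails is $\mathrm{Sym}(S_i)$-invariant. Its $\mu'$-mass is therefore at most $2\|\Pi_{S_i}\mu'-\nu_{S_i}\|_1$, so $\mathbf E\|\mu'-f\|_1$ is negligible. Also $\Pi_{S_i}f\le2\nu_{S_i}$, so $\mathbf EB\le4e^{K\beta}$.

Let $G$ be the operator of the next $h'\ge1/\gamma$ steps. Lemmas 2.2 and 4.1 give, for $j\ge1$,
$$\|Gf_j\|_2^2\le e^{-c\gamma h'\max\{1,j/\ell\}}\|f_j\|_2^2.$$
Since $\ell/k=o(1/\ell)$ and $k/\ell\ge\ell^{5/4}$, Lemma 4.2 shows that $\sum_{j>k/2}\|Gf_j\|_2^2$ is at most a negligible multiple of $B$.

For (i), take $T'=\lceil4\ell/\gamma\rceil$, so that $K\beta\le1$, and $h'=\lceil C\ell/\gamma\rceil$. Then $\|Gf-f_0\|_2^2\le K^{-4}B$. Since $G$ contracts $\|\cdot\|_1$, we get $\|G\mu'-1\|_1=O(K^{-2})$. Later times follow by monotonicity.

For (ii), take $T'=T-h$ and $h'=h$. Then
$$\frac1k\sum_i\|(I-\Pi_{S_i})Gf\|_2^2\le2B\max_j\frac jke^{-cj/\ell}+\frac BK\le\frac{CB}\ell.$$
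Take square roots and expectations, and restore the negligible mass $\mu'-f$. ∎

## 5 Proof of Theorem 1.3

**Reduction to the window:** Suppose $s_T\le\sqrt K$. Since $\lambda\ge1/4$, we have $\log(1/\lambda^2)\le3\gamma$, and so $\gamma T\ge\ell/6$. For $h\le2/\gamma$, Hölder's inequality gives
$$s_{T-h}\le s_T^{1-h/T}K^{2h/T}\le e^{24}\max\{s_T,\sqrt{s_T}\}.\tag{8}$$
Thus, for fixed small $\varepsilon$, the sequence $s_T$ visits both $[\varepsilon,e^{24}\sqrt\varepsilon]$ and $[1/\varepsilon,e^{24}/\varepsilon]$.

All three distances in the theorem are nonincreasing in $T$. For the second, note that it is the distance between $\mathrm{Law}(a_T)$ and its average over relabellings, and that the algorithm commutes with relabelling. Passing to subsequences, we may therefore assume $s_T\to s\in(0,\infty)$. Then $T\le K^3$.

Whenever $s_t\le\sqrt K$, we also have
$$K\beta_t(2\eta)\le(1+o(1))(s_t+K^{-2}).\tag{9}$$
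Indeed, if $x\in[0,1]$ and $x^t\ge K^{-4}$, then $x\ge e^{-24}$ and $(1-x)t\le4\ell$. So $(x+4\eta(1-x))^t\le x^te^{O(\eta\ell)}$. Smaller $x$ are covered by monotonicity.

**One stage:** Put $b=s_T/K$ and $\phi(i,u)=NP^T_{a_0(i),u}-1$. Because the start is balanced,
$$\sum_i\phi(i,u)=0,\qquad\sum_u\phi(i,u)=0,\qquad\frac1{KN}\sum_{i,u}\phi(i,u)^2=b.$$
We have $\max\phi^2\le N^2b$ in general. If $P$ is transitive, all rows have the same norm, so $\max\phi^2\le Nb$. Under either assumption, $\max|\phi|\to0$.

Expose all but $\lfloor K/k\rfloor$ tokens. Let $E_r$ say that all flows of $R_r$ are $2\eta$-regular. By Lemma 2.3, these events fail with negligible probability.

Write $q_r=(1+\psi_r)\pi_r$. Let $\langle\cdot,\cdot\rangle_r$ and $\|\cdot\|_r$ denote the inner product and norm of $L^2(\pi_r)$, and put $c_r=\langle\phi,1\rangle_r$. On $E_r$, regularity, (1), Lemma 2.2 and (9) give
$$\|\psi_r\|_r^2\le(1+o(1))b,\qquad\|\phi\|_r^2=(1+o(1))b.$$

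Each token is a $P$-walk, so $\mathbf E\phi(\omega_r)=b$. For a uniform pair of distinct tokens $i,i'$, the identity $\sum_i\phi(i,u)=0$ gives $\mathbf E\phi(i,a_T(i'))=-b/(K-1)$. Therefore
$$\mathbf Ec_r=\frac br-\frac{(r-1)b}{r(K-1)}=o(b),\qquad\mathbf E\langle\psi_r,\phi\rangle_r=b-\mathbf Ec_r=(1-o(1))b.$$
Since $|\langle\psi_r,\phi\rangle_r|\le2\max|\phi|$, restricting to $E_r$ changes the last expectation negligibly. Expanding the square and using $\langle\psi_r,1\rangle_r=0$, we get, uniformly in $r$,
$$\mathbf E\,\mathbf 1_{E_r}\bigl(\|\psi_r-\phi+c_r\|_r^2+c_r^2\bigr)=\mathbf E\,\mathbf 1_{E_r}\|\psi_r-\phi\|_r^2=o(1/K).\tag{10}$$

Let $\tau_r=(1+\phi-c_r)\pi_r$. Its density is at least $1/2$, so (10) and Lemma 2.4 give
$$\mathbf E\|\mathrm{Law}(\omega\mid\mathcal F)-\tau\|_{\rm TV}\to0.\tag{11}$$
Since $\tau$ depends on $\mathcal F$ only through $X_T$, the same holds for $\mathrm{Law}(\omega\mid X_T)$.

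**The Gaussian limit:** Put $V_r=\|\phi\|_r^2-c_r^2$. By (10), $\sum_rV_r\to s$ in probability. By (11), this also holds when $X_T$ has its true law and the record is drawn from $\tau$. Under that law, consider
$$\Lambda=\log\frac{d\tau}{d\pi}=\sum_r\log\bigl(1+\phi(\omega_r)-c_r\bigr).$$
Its terms are uniformly $o(1)$. By Taylor expansion, they have conditional means $(\frac12+o(1))V_r$ and conditional variances $(1+o(1))V_r$. By (A6), $\Lambda$ converges in law to a normal variable with mean $s/2$ and variance $s$. Consequently
$$\mathbf E\|\tau-\pi\|_{\rm TV}=\mathbf E(1-e^{-\Lambda})_+\longrightarrow2\Phi(\sqrt s/2)-1.\tag{12}$$
For independent walks, the same computation applies to the independent terms $\log(1+\phi(i,a_T(i)))$. This proves the claim for the third distance.

**The whole placement:** The record is a randomized function of $a_T$. So (11) and (12) give the required lower bound on the second distance, which is at most the first by convexity.

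For the upper bound, let $\mu$ be the density of $a_T$ given $\mathcal F$, and let $S$ be the unrevealed set. Then
$$\tfrac12\|\mu-1\|_1\le\tfrac12\mathbf E_S\|\mu-\Pi_S\mu\|_1+\|\mathrm{Law}(\omega\mid\mathcal F)-\pi\|_{\rm TV}.$$
The flows are $\eta$-regular except with negligible probability. By (8) and (9), $K\beta_{T-h}(2\eta)$ is bounded for $h=\lceil1/\gamma\rceil$. Lemma 3.1(ii) shows that the expectation of the first term tends to zero. By (11) and (12), the expectation of the second tends to $2\Phi(\sqrt s/2)-1$. ∎

## Appendix: Standard facts

**(A1) Chernoff–Hoeffding bounds.** Let $Y$ be binomial or hypergeometric, with $x$ draws and mean $m$. Then $\Pr[|Y-m|>M\sqrt x]\le2e^{-2M^2}$, and $\Pr[|Y-m|\ge\varepsilon m]\le2e^{-\varepsilon^2m/3}$ for $0<\varepsilon\le1$. The second bound also holds whenever the moment generating function of $Y$ is at most that of a sum of independent indicators with mean $m$.

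**(A2) Horn's inequality.** The decreasingly ordered singular values of square matrices satisfy $\sum_i\sigma_i(A_1\cdots A_t)^2\le\sum_i\prod_s\sigma_i(A_s)^2$.

**(A3) Method of types** [4, Section 11.1]. Any attainable empirical distribution $q$ of $x$ independent samples from a law $q'$ on $N$ points has probability at least $(x+1)^{-N}e^{-x\,\mathrm{KL}(q\|q')}$. Also $\mathrm{KL}(q\|q')\le\chi^2(q\|q')$.

**(A4) Young's rule and the content formula.** An irreducible representation of $\mathrm{Sym}(n)$ has level at most $b$ exactly when it contains a nonzero vector fixed by the pointwise stabilizer of $\min\{b,n\}$ points. The dimensions of these representations therefore sum to at most $n^b$. The sum of all transpositions acts as the sum of the contents of the partition, which is at most $n(n-j-1)/2$ on level $j$. Hence $\sum_{x<y}\nabla_{xy}\succeq nj/2$ on that level.

**(A5) Caputo–Liggett–Richthammer** [6]. For a symmetric stochastic matrix $W$, the least eigenvalue of $\Delta_W$ in any nontrivial irreducible representation is at least the spectral gap of $W$. For any point $x$ and weights $c_y\ge0$ indexed by $y\ne x$, the octopus inequality holds:
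$$\sum_{y<z}c_yc_z\nabla_{yz}\preceq\Bigl(\sum_yc_y\Bigr)\sum_yc_y\nabla_{xy}.$$

**(A6) Martingale central limit theorem.** Suppose the differences of a martingale array are uniformly $o(1)$, and the sum of their conditional variances tends in probability to a constant $s$. Then the sum of the differences converges in law to a centered normal variable with variance $s$.
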